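# A Short Proof that Simple Outlier Privacy Implies Distributional Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lui and Pass proved that an algorithm which protects only the outliers in its input satisfies a distributional form of differential privacy for everyone, provided that the input is a (possibly biased) sample from a population. We give a short proof of this theorem from first principles. It consists of one identity, checked one individual at a time, and one exponential-moment bound. It needs neither the smoothness of the Poisson binomial distribution nor a coupling of conditioned samples, the two outside results on which the original proof rests. It also gives better parameters: the privacy loss charged to sampling bias disappears, and the sampling probabilities need no lower bound.

## 1 Introduction

Data holders often publish large counts exactly and withhold small ones. This practice does not satisfy *differential privacy* [DMNS06], since an adversary who knows the rest of the data set can detect one person from an exact count. If the data set is a random sample, however, the adversary is unsure how many similar people it contains, and this uncertainty can play the role of noise.

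Lui and Pass [LP15] turned this intuition into a general theorem. Call two records *equivalent* if exchanging them never affects the algorithm's output distribution. Roughly speaking, *$(k,\epsilon)$-simple outlier privacy* asks for $\epsilon/k$-differential privacy only for records that have at most $k$ equivalents in the data set. Theorem 22 of [LP15] shows that this requirement already implies *distributional differential privacy* for all records. The theorem allows individuals to be sampled with different probabilities in an interval $[p,p']$, and it allows $\ell$ exceptional individuals, whose participation the adversary may know.

**Weighting Instead of Conditioning.** The main case is that of a record $t$ with many equivalents in the population. The original proof conditions on the number $N$ of equivalents that are sampled. It must then compare $\Pr[N=m]$ with $\Pr[N=m+1]$, and the sample given $N=m$ with the sample given $N=m+1$. Unequal sampling probabilities complicate both comparisons. The following example suggests a way around them.

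**Example 1** (Unbiased Sampling)**.** Suppose that $t$ has $n$ equivalents, each sampled with probability $q$. The formula for the ratio of consecutive binomial probabilities says that, for every function $h$,
$$\mathbb{E}[(1-q)N\cdot h(N)]=\mathbb{E}[q(n-N)\cdot h(N+1)].$$
The weights $(1-q)N$ and $q(n-N)$ both have mean $nq(1-q)$. When this mean is large, both weights are close to it in relative terms. They then nearly cancel, which makes $N$ and $N+1$ hard to distinguish.

The ratio formula does not survive the passage to unequal probabilities $\pi_i$, but the weighted identity does. Each sampled equivalent contributes $1-\pi_i$ to the first weight, and each unsampled equivalent contributes $\pi_i$ to the second. The identity also applies directly to the output of the algorithm, so we never need the distribution of $N$.

### 1.1 Our Results

We prove Theorem 22 of [LP15] in the stronger form shown below (Theorem 4). Here $\eta$ is a free parameter, called $\epsilon_{Sam}$ in [LP15].

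| | Privacy loss | Additive error |
|---|---|---|
| [LP15] | $\max\{\frac{\epsilon}{k},\ \ln(\frac{p'}{p}\frac{1-p}{1-p'})+\eta\}$ | $\max\{\frac1p,\frac1{1-p'}\}\,e^{-\Omega((k-\ell)(1-p')^2\eta^2)}$ |
| Theorem 4 | $\max\{\frac{\epsilon}{k},\ \eta\}$ | $2\,e^{-(k-\ell)(1-p')\eta^2/72}$ |

The proof assumes only Markov's inequality and elementary bounds on $e^x$. We also recover the extension to approximately equivalent records stated in [LP15]. The histogram constructions of that paper are separate results, which we do not revisit.

**Comparison to Related Work.** The only earlier proof of the theorem that we know of is the one in [LP15]. It imports a smoothness lemma for the Poisson binomial distribution from the work on crowd-blending privacy [GHLP12], and a draw-by-draw coupling of conditioned samples from [CDL94]. Its Lemma 24 combines these through two truncated sums and Chernoff bounds, and its Lemma 25 handles records with few equivalents. We keep the division into two cases, which goes back to [GHLP12], and our treatment of the "few equivalents" case follows the idea of Lemma 25. The simplification is in the other case, where identity (3) and Lemma 6 below replace Lemma 24 and both imported results.

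The identity is of a kind familiar from Stein's method of exchangeable pairs. The closest argument is that of Röllin and Ross [RR15, Theorem 3.6 and equation (3.4)], who combine such an identity with Cauchy–Schwarz to bound the total variation distance between an integer random variable and its shift. Up to normalization, our weights are their upward and downward transition probabilities for the chain that resamples one coordinate (see their Proposition 3.8 for the binomial case). We use exponential moments in place of variances, in the standard manner of Chernoff bounds, and we apply the identity to the algorithm's output. Stein's method has also been used for privacy by Grining and Klonowski [GK17], who analyze sums through normal approximation and obtain a polynomially small additive error.

Compact proofs are known for related statements. Li, Qardaji and Su [LQS12] and Bharadwaj and Cormode [BC21] show that sampling followed by suppression of small counts is differentially private. They use one common sampling rate, so binomial formulas are available, and they protect membership in the population, whereas here $t$ is known to be in the sample. Bassily, Groce, Katz and Smith [BGKS13] prove a distributional guarantee for histograms with suppression, for a different class of distributions.

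## 2 Outlier Privacy and Distributional Differential Privacy

We recall the definitions of [LP15]. A *data set* is a finite multiset of records. We write $D+t$ and $D-t$ for the results of adding and removing one copy of $t$. For random variables $Z$ and $Z'$, the notation $Z\approx_{\epsilon,\delta}Z'$ means that every measurable set $Y$ satisfies
$$\Pr[Z\in Y]\le e^{\epsilon}\Pr[Z'\in Y]+\delta\quad\text{and}\quad \Pr[Z'\in Y]\le e^{\epsilon}\Pr[Z\in Y]+\delta .$$
We omit $\delta$ when it is $0$. Throughout, $\mathcal{M}$ is a randomized algorithm on data sets.

**Definition 1** (equivalence, $k$-outlier)**.** Records $t$ and $t'$ are *equivalent*, written $t\equiv_{\mathcal{M}}t'$, if $\mathcal{M}(D+t)$ and $\mathcal{M}(D+t')$ have the same distribution for all $D$. A record $t\in D$ is a *$k$-outlier in $D$* if at most $k$ records of $D$, counted with multiplicity and including $t$, are equivalent to $t$.

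**Definition 2** (simple outlier privacy)**.** $\mathcal{M}$ is *$(k,\epsilon)$-simple outlier private* if $\mathcal{M}(D)\approx_{\epsilon/k}\mathcal{M}(D-t)$ whenever $t$ is a $k$-outlier in $D$.

The next notion protects every record, but lets the randomness of the data set contribute to the protection.

**Definition 3** (distributional differential privacy)**.** Let $\Phi$ be a class of distributions over data sets. $\mathcal{M}$ is *$(\epsilon,\delta)$-differentially private w.r.t. $\Phi$* if, for $D$ drawn from any member of $\Phi$ and any $t$ with $\Pr[t\in D]>0$,
$$\mathcal{M}(D)|_{t\in D}\ \approx_{\epsilon,\delta}\ \mathcal{M}(D-t)|_{t\in D}.$$

A *population* $\mathcal{P}$ is a list of records $t_1,\dots,t_n$. Given probabilities $\pi_1,\dots,\pi_n$, the distribution $Sam(\mathcal{P},\pi)$ includes each $t_i$ independently with probability $\pi_i$. The class $RS(p,p',\ell)$ consists of all mixtures of distributions $Sam(\mathcal{P},\pi)$ for which at most $\ell$ of the $\pi_i$ lie outside $[p,p']\cup\{0\}$. Unlike [LP15], we allow individuals with the same record to have different probabilities, which only enlarges the class.

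## 3 From Simple Outlier Privacy to Distributional Differential Privacy

We first state our theorem and check that it contains the theorem of Lui and Pass.

**Theorem 4.** *Let $0\le\ell<k$ be integers, let $0\le p\le p'<1$, and let $0<\eta\le1$. Every $(k,\epsilon)$-simple outlier private algorithm $\mathcal{M}$ is $(\epsilon^*,\delta^*)$-differentially private w.r.t. $RS(p,p',\ell)$, where*
$$\epsilon^*=\max\{\epsilon/k,\ \eta\}\qquad\text{and}\qquad\delta^*=2e^{-(k-\ell)(1-p')\eta^2/72}.$$

**Corollary 5** ([LP15, Theorem 22])**.** *Let $k\ge2$, $0\le\ell<k-1$, $0<p\le p'<1$ and $0<\epsilon_{Sam}\le\ln2$. Every $(k,\epsilon)$-simple outlier private algorithm is $(\epsilon_{DP},\delta_{DP})$-differentially private w.r.t. $RS(p,p',\ell)$, where*
$$\epsilon_{DP}=\max\left\{\frac{\epsilon}{k},\ \ln\left(\frac{p'}{p}\frac{1-p}{1-p'}\right)+\epsilon_{Sam}\right\},\qquad \delta_{DP}=\max\left\{\frac1p,\frac1{1-p'}\right\}e^{-\Omega((k-\ell)(1-p')^2\epsilon_{Sam}^2)}.$$

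*Proof.* Take $\eta=\epsilon_{Sam}$ in Theorem 4. The logarithm is nonnegative, $1-p'\ge(1-p')^2$, and $\max\{1/p,1/(1-p')\}\ge2$ because $p+(1-p')\le1$. (If $k$ or $\ell$ is not an integer, round both down and rescale $\epsilon$ to keep $\epsilon/k$ fixed. Since $k-\ell>1$, we have $\lfloor k\rfloor-\lfloor\ell\rfloor\ge(k-\ell)/2$.) □

Let us turn to the proof of Theorem 4. We will use the usual exponential-moment bound. If $Z\in[0,1]$ and $|s|\le1$, then $e^{sZ}\le1+sZ+s^2Z^2\le1+(s+s^2)Z$, so $\mathbb{E}e^{sZ}\le e^{(s+s^2)\mathbb{E}Z}$. Hence any finite sum $W$ of independent $[0,1]$-valued random variables satisfies
$$\mathbb{E}e^{sW}\le e^{(s+s^2)\mathbb{E}W}\qquad(|s|\le1).\tag{1}$$

Our only lemma says, roughly, that two such sums with the same large mean can be cancelled from an inequality between expectations. It assumes no independence among $U$, $V$, $f$ and $g$.

**Lemma 6** (Cancelling the weights)**.** *Let each of $U$ and $V$ be a finite sum of independent $[0,1]$-valued random variables, with $\mathbb{E}U=\mathbb{E}V=v$. Let $f$ and $g$ be $[0,1]$-valued random variables with $\mathbb{E}[Uf]\le\mathbb{E}[Vg]$. Then, for $0<\eta\le1$,*
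$$\mathbb{E}f\le e^{\eta}\,\mathbb{E}g+2e^{-\eta^2v/36}.$$

*Proof.* Put $\theta=\eta/6$, $a=(1-2\theta)v$ and $b=(1+2\theta)v$. We may assume $\theta^2v\ge1/2$, since otherwise the additive term $2e^{-\theta^2v}$ exceeds $1$. Using in turn the hypothesis, the inequality $xy\le e^x$ for real $x$ and $y\in[0,1]$, and (1) with $s=\mp\theta$, we get
$$
\begin{aligned}
\theta a\,\mathbb{E}f-\theta b\,\mathbb{E}g
&\le\mathbb{E}[\theta(a-U)f]+\mathbb{E}[\theta(V-b)g]\\
&\le\mathbb{E}e^{\theta(a-U)}+\mathbb{E}e^{\theta(V-b)}\\
&\le2e^{-\theta^2v}.
\end{aligned}
$$
Now divide by $\theta a=\theta^2v\,(1/\theta-2)\ge1$, and note that $b/a=1+\frac{4\theta}{1-2\theta}\le1+6\theta\le e^\eta$. □

*Proof of Theorem 4.* It suffices to prove
$$\mathcal{M}(S+t)\approx_{\epsilon^*,\delta^*}\mathcal{M}(S)\tag{2}$$
for every record $t$ and every $S\sim Sam(\mathcal{P},\pi)$ such that at most $\ell$ of the $\pi_i$ exceed $p'$. To see this, partition the event $t\in D$ of Definition 3 according to the mixture component and the first copy of $t$ that is sampled. On each part, $D=S+t$, where $S$ is sampled from the population with that copy and all earlier copies deleted. Averaging the inequalities (2) over the parts gives the theorem.

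Fix a set $Y$ of outputs. Let $F(D)=\Pr[\mathcal{M}(D)\in Y]$, and put $f=F(S)$ and $g=F(S+t)$. We must compare $\mathbb{E}f$ with $\mathbb{E}g$. Let $X_i$ indicate that individual $i$ is sampled, let $A=\{i:t_i\equiv_{\mathcal{M}}t\}$, and define
$$U=\sum_{i\in A}(1-\pi_i)X_i,\qquad V=\sum_{i\in A}\pi_i(1-X_i).$$
Both sums have mean $v=\sum_{i\in A}\pi_i(1-\pi_i)$. Let $r=(k-\ell)(1-p')$, so that $\delta^*=2e^{-\eta^2r/72}$.

*Case 1: $v\ge r/2$.* For $i\in A$, let $S_i$ be the part of the sample drawn from individuals other than $i$. Since $S_i$ is independent of $X_i$ and $t_i\equiv_{\mathcal{M}}t$,
$$
\begin{aligned}
\mathbb{E}[(1-\pi_i)X_i\,f]&=\pi_i(1-\pi_i)\,\mathbb{E}F(S_i+t_i)\\
&=\pi_i(1-\pi_i)\,\mathbb{E}F(S_i+t)=\mathbb{E}[\pi_i(1-X_i)\,g].
\end{aligned}\tag{3}
$$
Summing over $i\in A$ gives $\mathbb{E}[Uf]=\mathbb{E}[Vg]$. Lemma 6, applied as stated and then with $(U,f)$ and $(V,g)$ interchanged, gives both inequalities of (2).

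*Case 2: $v<r/2$.* If $k$ or more members of $A$ are sampled, then at least $k-\ell$ of them have $\pi_i\le p'$, and so $U\ge r$. Thus, whenever $U<r$, the record $t$ is a $k$-outlier in $S+t$, which gives $f\le e^{\epsilon/k}g$ and $g\le e^{\epsilon/k}f$. By Markov's inequality and (1) with $s=1/2$,
$$\Pr[U\ge r]\le e^{3v/4-r/2}\le e^{-r/8}\le\delta^*.$$
Since $f,g\in[0,1]$, taking expectations gives (2). □

**Remark** (Approximate equivalence)**.** Lui and Pass note that their theorem extends to the setting where equivalence is replaced by *$\epsilon'$-blending* [GHLP12], meaning that $\mathcal{M}(D+t)\approx_{\epsilon'}\mathcal{M}(D+t')$ for all $D$. Our proof covers this setting too. Let $A$ index the records that $\epsilon'$-blend with $t$. Case 2 is unchanged. In Case 1, put $F^+=\min\{1,e^{\epsilon'}F\}$. Then $F(S_i+t_i)\le F^+(S_i+t)$ and $F(S_i+t)\le F^+(S_i+t_i)$, so the computation (3) gives
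$$\mathbb{E}[Uf]\le\mathbb{E}[V F^+(S+t)]\qquad\text{and}\qquad\mathbb{E}[Vg]\le\mathbb{E}[U F^+(S)].$$
Lemma 6 now yields Theorem 4 with $\epsilon^*=\max\{\epsilon/k,\ \eta+\epsilon'\}$ and the same $\delta^*$.

**Remark** (The exponent)**.** For fixed $\eta$ and any $p'\ge1/2$, the exponent in $\delta^*$ is optimal up to a constant factor. Let $\mathcal{M}(D)$ be $|D|$ if $|D|>k$, and $0$ otherwise. All records are equivalent, and $\mathcal{M}$ is $(k,\epsilon)$-simple outlier private for every $\epsilon$. Take $k+1$ distinct records, and sample $\ell$ of them with probability $1$ and the rest, including $t$, with probability $p'$. Given $t\in D$, the output $\mathcal{M}(D)$ is nonzero with probability $(p')^{k-\ell}$, while $\mathcal{M}(D-t)$ is always $0$. Any guarantee with finite privacy loss therefore has $\delta\ge(p')^{k-\ell}\ge e^{-2(k-\ell)(1-p')}$.
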